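# A Closest-Pairs Approach to Minimax Anomaly Ranking on Unknown Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how well a ranker of limited complexity can be trained for anomaly detection when the support of the data is unknown. Nominal points have a $\beta$-smooth density, $\beta\ge1$, bounded above and below on an unknown closed $d$-dimensional submanifold of smoothness $\max(\beta,2)$. Anomalies are uniform on the same manifold. We weight preference pairs using two neighborhood graphs, one dense and one of much smaller radius, and minimize a pairwise disagreement loss. Let
$$r=V/n+(V/n^2)^{2\beta/(2\beta+d)}.$$
For every class of rankers of VC dimension $V$, the resulting AUC is within $\tilde O(\sqrt r)$ of the best in the class. The loss is $\tilde O(r)$ if the class contains an optimal ranker and a margin condition holds. Both rates are minimax optimal over such classes when $d\ge2$, the codimension is at least three, and $V\le n^{d/(2\beta+d)}$. The second term of $r$ is the price of not knowing the manifold. When it dominates by a polynomial factor, almost all vertices of the second graph are isolated.

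## I. Introduction

An anomaly detector is trained on nominal observations alone. It must flag unusual test points while keeping its false alarm rate below a prescribed level $\alpha$. If anomalies are uniform with respect to a reference measure, the best detector thresholds the nominal density. A single function that orders points as the density does therefore serves every $\alpha$.

Two groups of non-parametric methods are relevant here. The first optimizes over a class of sets or scoring functions [1]–[4]. Its guarantees depend on the complexity of the class, but it must integrate against the reference measure or sample from it. When the data lie on an unknown manifold, the natural reference is the volume of that manifold, which is unavailable. This volume can be estimated in Wasserstein distance [5], but that does not control the sets of a general class.

The second group scores points through neighborhood graphs [6]. It needs no reference measure, and kernel scores of this kind attain the usual non-parametric rate on sufficiently smooth unknown manifolds [7]. That rate is slow, and the sample must be consulted for every test point.

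Qian, Root, Saligrama and Chen [8] combined the two groups by training a rank-SVM on nearest neighbor scores; see also [9]. Their analysis concerns consistency and false alarms. In their benchmark table, the ranker matches or exceeds the AUC of the scores from which it was trained. This raises two questions. How much better than neighborhood scores can a simple ranker be? And which graph should it be trained on?

We answer both in the manifold model of Section II. The main features of the answer are the following.

- **Statistical performance.** For any VC class, the learned ranker satisfies an oracle inequality for the AUC with leading constant one. Its rate is $\sqrt r$ in general, and $r$ for a well-specified class under a margin condition, up to logarithms. Constants do not depend on the ambient dimension.
- **Optimality.** For $d\ge2$, codimension at least three and $V\le n^{d/(2\beta+d)}$, lower bounds match in both $V$ and $n$, up to logarithms. For $\beta\ge2$, the bound with $V=1$ holds even when the density is known to be proportional to one of two polynomials of degree at most two.
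- **Gain over neighborhood scores.** In the same setting and under the margin condition, a detector that ignores the class has worst-case AUC regret at least of order $n^{-2\beta/(2\beta+d)}$. For a fixed well-specified class and $d\ge2\beta$, our regret is the square of this, up to logarithms.

Several ingredients come from elsewhere. Correcting a pilot estimate by an undersmoothed pair statistic goes back to Bickel and Ritov [10] and to the higher-order estimators of Robins et al. [11]. Lower bounds by mixtures that agree on singly occupied cells appear in [12], [13]. For $V=1$, our exponent is that of [13] for a missing-data problem with one non-smooth nuisance function. Fast ranking rates through the projection of a U-statistic follow [14]. Our contribution is the minimax rate for ranking with an unknown reference measure. It rests on a localized uniform bound for the graph weights and on a family of manifolds with randomly rotated bumps.

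Section II gives the setting and motivation, Section III the algorithm, and Section IV the results. Section V concludes, and the Appendix contains the proofs.

## II. Problem Setting and Motivation

Let $M\subset\mathbb R^D$ be a compact $d$-dimensional submanifold without boundary, with volume measure $\mu$. Nominal points are i.i.d. from $P=f\mu$, and both $M$ and $f$ are unknown. We write $P\phi=\int\phi\,dP$, and $\|\cdot\|$ is the norm of $L^2(P)$.

The Hölder norm $C^\gamma$ bounds all derivatives of order less than $\gamma$, together with the appropriate Hölder constant of the last one, in operator norm. Fix $\beta\ge1$ and $L\ge1$, and put $k=\max(\beta,2)$.

**(A1) Regularity.** We have $1/L\le f\le L$. For each $x\in M$ there is a map $h_x$ from the ball of radius $1/L$ in the tangent space at $x$ to the normal space, with $h_x(0)=0$ and $Dh_x(0)=0$. The image of $\Psi_x(u)=x+u+h_x(u)$ lies in $M$ and contains $M\cap B(x,1/L)$. Moreover $\|h_x\|_{C^k}\le L$ and $\|f\circ\Psi_x\|_{C^\beta}\le L$.

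Assumption (A1) is in force throughout. The next assumption, a quantitative form of the absence of flat regions, is used only where stated.

**(A2) Margin.** $P(|f(X)-t|\le u)\le Lu$ for all $t\in\mathbb R$ and $u>0$.

Constants $c,C$ depend only on $d,\beta,L$. We assume the usual measurability conditions on classes of functions.

A ranker is a function $g:\mathbb R^D\to\mathbb R$, with large values indicating nominal points. Put $\sigma_g(x',x)=\operatorname{sign}(g(x')-g(x))$. The *dimension* of a class $\mathcal G$ is the VC dimension of the sets $\{(x',x):g(x')>g(x)\}$, $g\in\mathcal G$. A linear space of $V$ features has dimension at most $V$.

For $X\sim P$ and an independent anomaly $X^*$ uniform on $M$, define
$$\mathrm{AUC}(g)=\tfrac12+\tfrac12E\,\sigma_g(X,X^*),\qquad \mathrm{Reg}(g)=\mathrm{AUC}(f)-\mathrm{AUC}(g).$$
The regret is the loss of detection power relative to the Neyman–Pearson test, integrated over all false alarm levels. It vanishes if $f$ is an increasing function of $g$. The $p$-value function is $p(x)=P(f(X)\le f(x))$. The extent to which $g$ misplaces a point $x$ is measured by
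$$m_g(x)=\int|\sigma_g-\sigma_f|(x',x)\,dP(x').$$

**Lemma 1.** *For every ranker $g$,*
$$\mathrm{Reg}(g)=\frac1{4\mu(M)}\iint|f(x')-f(x)|\,|\sigma_g-\sigma_f|(x',x)\,d\mu(x')\,d\mu(x)\le C\|g-f\|.\tag{1}$$
*Under (A2), $c\|m_g\|^2\le\mathrm{Reg}(g)\le C\|g-f\|^2$.*

*Proof.* The identity follows from the antisymmetry of $\sigma_g$. Up to constants, $\mu$ may be replaced by $P$ in it.

Put $e=g-f$. A pair contributes only if $|f(x')-f(x)|\le2\max(|e(x)|,|e(x')|)$. By symmetry,
$$\mathrm{Reg}(g)\le C\int|e(x)|\,P\big(|f(X)-f(x)|\le2|e(x)|\big)\,dP(x),$$
which gives both upper bounds.

For the lower bound, fix $x$ and write $m=m_g(x)$. The points $x'$ with $\sigma_g\ne\sigma_f$ have mass at least $m/2$. By (A2), those with $|f(x')-f(x)|\le m/(4L)$ have mass at most $m/4$. The inner integral with respect to $P$ is thus at least $m^2/(16L)$. ∎

Vertex degrees in a neighborhood graph estimate $f$. As in [7], we reduce their bias by extrapolation. Let $\ell=\lceil\beta/2\rceil-1$. Choose $a_0,\dots,a_\ell$ with $\sum_ja_j=1$ and $\sum_ja_j4^{-ij}=0$ for $1\le i\le\ell$. With $\omega_d$ the volume of the unit ball of $\mathbb R^d$, set
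$$K_t(x,z)=\sum_{j=0}^{\ell}a_j\,\frac{\mathbf 1\{|x-z|\le2^{-j}t\}}{\omega_d\,(2^{-j}t)^d}.$$
For $\beta\le2$ this is simply the normalized indicator of an edge.

**Lemma 2.** *For $x\in M$ and $t>0$ we have $P(B(x,t))\le Ct^d$. For $t\le1$,*
$$\Big|\int K_t(x,z)\,dP(z)-f(x)\Big|\le Ct^\beta.$$

To optimize the AUC we need integrals against $\mu=P/f$. Substituting a neighborhood score $\hat f$ for $f$ passes its error on at first order. Instead we use the identity
$$\frac1f=\frac2{\hat f}-\frac f{\hat f^2}+\frac{(f-\hat f)^2}{f\hat f^2}.\tag{2}$$
The last term is of second order. In the middle term $f$ enters linearly, and the ranker needs only averages of it. So $f$ can be replaced there by the normalized degree in a graph of very small radius $\rho$. Individual degrees may be almost pure noise, but that noise is averaged over about $n^2\rho^d$ edges. Balancing $V/(n^2\rho^d)$ against $\rho^{2\beta}$ gives the second term of $r$.

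## III. Closest-Pairs Anomaly Detection Algorithm

### A. The Algorithm

The algorithm uses $d,\beta,L$ and a class $\mathcal G$ of dimension at most $V$, where $V\ge1$. The nominal sample is split into five parts $S_1,\dots,S_5$, each of size $n\ge16$.

*1) Weight computation.* Take the radii
$$b=\Big(\frac{\log n}n\Big)^{1/(2\beta+d)},\qquad\rho=\Big(\frac{V\log^2n}{n^2}\Big)^{1/(2\beta+d)}.$$
Let $\hat f(x)$ be $\frac1n\sum_{z\in S_1}K_b(x,z)$, clipped to $[1/L,L]$. Define
$$Y(x)=\frac1n\sum_{z\in S_2}K_\rho(x,z),\qquad w(x)=\frac2{\hat f(x)}-\frac{Y(x)}{\hat f(x)^2},\qquad\hat\mu=\frac1n\sum_{x\in S_3}w(x)\,\delta_x.\tag{3}$$
The signed measure $\hat\mu$ plays the role of a sample of anomalies.

*2) Learning to rank.* Let $\hat g$ maximize over $\mathcal G$ the criterion
$$\hat J(g)=\frac1{n^2}\sum_{x'\in S_4}\sum_{x\in S_3}w(x)\,\sigma_g(x',x).\tag{4}$$
This amounts to minimizing a weighted pairwise disagreement loss. The pair $(x',x)$ has weight $|w(x)|$. It asks that $x$ be ranked below $x'$ if $w(x)>0$, and above $x'$ otherwise.

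*3) Prediction.* For a test point $\xi$, compute
$$\hat p(\xi)=\frac{1+\#\{x\in S_5:\hat g(x)<\hat g(\xi)\}}{n+1},\tag{5}$$
where ties are broken by independent uniform marks attached to the points.

---

**Algorithm 1: Closest-pairs ranking**

1. **Input:** nominal samples $S_1,\dots,S_5$, class $\mathcal G$, level $\alpha$, test point $\xi$.
2. **Training stage:** compute the weights (3), maximize (4), and sort the values of $\hat g$ on $S_5$.
3. **Testing stage:** compute (5), and declare an anomaly if $\hat p(\xi)\le\alpha$.

---

### B. Comparison With Existing Algorithms

*1) Choice of graph.* The consistency theory for rankers trained on $K$-nearest neighbor scores lets $K$ grow with $n$ [8], [9]. Our second graph has average degree of order $n\rho^d$. This tends to zero when $V\log^2n=o(n^{1-2\beta/d})$. The correction then comes from the few points that have an exceptionally close neighbor.

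*2) Time complexity.* The weights cost $O(Dn^2)$ operations. A test costs one evaluation of $\hat g$ and a binary search, as in [8]. Problem (4) is non-convex in general, and we make no claim about its running time. Theorem 6 gives a convex alternative for classes that approximate $f$ itself.

## IV. Analysis

### A. Finite-Sample Guarantees

Put
$$\varepsilon^2=\frac{V\log n}n+\Big(\frac{V\log^2n}{n^2}\Big)^{2\beta/(2\beta+d)},$$
so that $\varepsilon^2\le r\log^2n$. In this subsection we assume $\varepsilon\le1$.

The first result shows that the weights reproduce the unknown reference measure.

**Theorem 3.** *Let $\mathcal U$ be a class of subsets of $\mathbb R^D$ with VC dimension at most $V$. With probability at least $1-C/n^2$,*
$$\sup_{U\in\mathcal U}|\hat\mu(U)-\mu(U\cap M)|\le C\varepsilon.$$

Thus $\hat\mu$ can replace the volume in minimum volume set estimation [1], at all levels simultaneously. For ranking we obtain the following.

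**Theorem 4.** *Let $\mathcal G$ have dimension at most $V$. With probability at least $1-C/n^2$,*
$$\mathrm{AUC}(\hat g)\ge\sup_{g\in\mathcal G}\mathrm{AUC}(g)-C\varepsilon.$$
*If (A2) holds, then on the same event*
$$\sqrt{\mathrm{Reg}(\hat g)}\le\inf_{g\in\mathcal G}\sqrt{\mathrm{Reg}(g)}+C\varepsilon.$$

No smoothness is required of the rankers. Under (A2), the regret is at most $C\varepsilon^2$ whenever $f$ is an increasing function of some member of $\mathcal G$. That function need not be known.

**Corollary 5.** *For every $\alpha$, the false alarm probability of Algorithm 1, averaged over the sample, is at most $\alpha$. Given $\hat g$, its expected power integrated over $\alpha\in[0,1]$ equals $\frac n{n+1}\mathrm{AUC}(\hat g)$. Under (A2),*
$$E\|\hat p-p\|^2\le C\Big(\inf_{g\in\mathcal G}\mathrm{Reg}(g)+\varepsilon^2\Big).$$

**Theorem 6.** *Let $\mathcal G$ be a compact convex subset of a $V$-dimensional linear space of functions, with $|g|\le L$ on $M$ for all $g\in\mathcal G$. Let $\tilde g$ minimize $\sum_{x\in S_3}(Y(x)-g(x))^2$ over $\mathcal G$. With probability at least $1-C/n^2$,*
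$$\|\tilde g-f\|\le\inf_{g\in\mathcal G}\|g-f\|+C\varepsilon.$$

If $f\in\mathcal G$, Lemma 1 shows that this convex program attains the rates of Theorem 4.

### B. Minimax Optimality

Recall that $r=V/n+(V/n^2)^{2\beta/(2\beta+d)}$.

**Theorem 7.** *Let $d\ge2$, $D\ge d+3$, $\beta\ge1$ and $L\ge L_0(d,\beta)$. For all integers $n$ and $1\le V\le n^{d/(2\beta+d)}$ there are classes $\mathcal G_0,\mathcal G_1$ of dimension at most $V$ with the following property. Let $\hat g$ be any ranker computed from $n$ nominal points, possibly randomized and not necessarily in the class.*

*(a) There is a pair $(M,f)$ satisfying (A1), with $f$ proportional to a member of $\mathcal G_0$, for which $E\,\mathrm{Reg}(\hat g)\ge c\sqrt r$.*

*(b) There is a pair $(M,f)$ satisfying (A1) and (A2), with $f$ proportional to a member of $\mathcal G_1$, for which $E\,\mathrm{Reg}(\hat g)\ge cr$.*

*If $\beta\ge2$ and $V=1$, one can take $\mathcal G_0=\{1\pm z_1\}$ and $\mathcal G_1=\{(2+y_1)(1\pm z_1)\}$, where $y_1,z_1$ are two ambient coordinates. With $V/n$ in place of $r$, there are classes for which both bounds hold on a known manifold.*

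*Remark 1.* If $M$ is known, one can take $\hat\mu$ to be $\mu(M)$ times the empirical measure of $n$ uniform points. The proof of Theorem 4 then applies with $\varepsilon^2=V\log n/n$, using Lemma 8 in place of Lemma 9. So the second term of $r$ is due entirely to the unknown support. It is the larger term exactly when $V<n^{1-2\beta/d}$. For example, take $\beta=2$, fixed $V$ and the setting of part (b). Up to logarithms, the minimax regret is $1/n$ for $d\le4$ and $n^{-8/(d+4)}$ for $d>4$.

*Remark 2.* Take $V=\lfloor n^{d/(2\beta+d)}\rfloor$ in part (b). It follows that a detector using no class, such as any neighborhood score, has regret at least $cn^{-2\beta/(2\beta+d)}$ for some pair satisfying (A1) and (A2). This is the benchmark quoted in the Introduction.

## V. Conclusions

We have found the minimax rate, up to logarithms, for training a ranker of VC dimension $V$ to detect uniform anomalies on an unknown manifold, in the range of Theorem 7. A simple ranker can be polynomially more accurate than the worst-case rate of neighborhood scores. In high intrinsic dimension this is achieved by correcting those scores with the closest pairs of the sample.

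The results assume a density bounded below and a manifold without boundary, and they do not address anomalies off the manifold. The logarithmic gap and codimensions one and two are not settled here. Neither is efficient optimization when only the ordering of $f$ is modeled.

## Appendix: Proofs of Theorems

### A. Proof of Lemma 2

Fix $x\in M$ and a unit tangent vector $e$, and write $h=h_x$. Call a function of a small real variable $s$ *regular* if it is a polynomial of degree less than $\beta$, with bounded coefficients, plus $O(|s|^\beta)$. Products and smooth functions of regular functions are regular.

By (A1), $h(se)$ is a polynomial that is $O(s^2)$, plus $O(|s|^k)$. Likewise $Dh(se)$ is a polynomial that is $O(|s|)$, plus $O(|s|^{k-1})$. Since $2k-2\ge k\ge\beta$, both $|h(se)|^2/s^2$ and $Dh(se)^\top Dh(se)$ are regular. Hence so is
$$v_e(s)=f(\Psi_x(se))\,\det\big(I+Dh(se)^\top Dh(se)\big)^{1/2}.$$

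The signed distance from $x$ to $\Psi_x(se)$ is $s(1+|h(se)|^2/s^2)^{1/2}$. It is increasing near zero, and it equals a polynomial $s+O(s^3)$ plus $O(|s|^{\beta+1})$. Inverting that polynomial shows that the inverse function $s_e(t)$ is $t$ times a regular function. Thus, for small $t$ of either sign,
$$G_e(t):=\int_0^{s_e(t)}v_e(s)s^{d-1}\,ds=t^d\Big(\sum_{0\le j<\beta}c_j(e)t^j+O(|t|^\beta)\Big),\qquad c_0=f(x)/d.$$

We have $G_{-e}(t)=(-1)^dG_e(-t)$, so $c_j(-e)=(-1)^jc_j(e)$. Integrating over the unit sphere removes the odd terms:
$$P(B(x,t))=\omega_dt^d\Big(f(x)+\sum_{i=1}^{\ell}\bar c_i(x)t^{2i}+O(t^\beta)\Big).$$
The coefficients are bounded, and enlarging the constant extends the formula to all $t\le1$. The choice of the $a_j$ cancels the sum, and both claims follow. ∎

### B. Proof of Theorem 3

Put $H=V\log n$. Call a class of functions *small* if it is bounded by $C$ and, for every probability measure $Q$ and $\delta\in(0,1]$, it is covered by $(Cn/\delta)^{CV}$ balls of radius $\delta$ in $L^1(Q)$. Smallness is preserved by squaring, and by adding or multiplying by a fixed bounded function.

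A bounded integer-valued class with at most $(2m)^{CV}$ patterns on any $m$ points is small. This is Dudley's argument [15]. If $N$ functions are pairwise $\delta$-separated, then $m=\lceil C\delta^{-1}\log N\rceil$ points drawn from $Q$ distinguish them all with positive probability. Hence $N\le(2m)^{CV}$, which gives $\log N\le CV\log(CV/\delta)$. Finally $V\le n$, because $\varepsilon\le1$. In particular, indicators of sets in $\mathcal U$ form a small class, by Sauer's lemma.

**Lemma 8.** *Let $\mathcal F$ be small, and let $P_n$ be the empirical measure of $n$ independent points from $P$. With probability at least $1-n^{-2}$, every $\phi\in\mathcal F$ satisfies*
$$|(P_n-P)\phi|\le C\big(\|\phi\|\sqrt{H/n}+H/n\big).$$

*Proof.* We use Theorem 6 of Maurer and Pontil [16]. Consider a $[0,1]$-valued class and $n\ge16$. Let $N_\infty$ be its largest sup-norm covering number at radius $1/n$ on $2n$ points, and put $T=\log(10N_\infty/\delta)$. Then with probability at least $1-\delta$, every member satisfies
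$$(P-P_n)\phi\le\sqrt{18V_n(\phi)T/n}+15T/(n-1),$$
where $V_n$ is the sample variance.

Apply this to the classes of $\pm\phi$ and $\pm\phi^2$, rescaled to $[0,1]$, with $\delta=n^{-2}/4$. An $L^1$ cover of radius $c/n^2$ on $2n$ points is a sup-norm cover of radius $1/n$, so $T\le CH$. Both $V_n(\phi)$ and $V_n(\phi^2)$ are at most $CP_n\phi^2$. The bound for $\phi^2$ therefore gives $P_n\phi^2\le2\|\phi\|^2+CH/n$. Substituting this into the bound for $\phi$ proves the claim. ∎

Theorem 3 is a special case of the next lemma.

**Lemma 9.** *Let $\mathcal F$ be small, and let $P_n$ be the empirical measure of $S_3$. With probability at least $1-C/n^2$, we have $\sup_M|w|\le Cn$, and every $\phi\in\mathcal F$ satisfies*
$$|P_n(Y\phi)-P(f\phi)|\le C(\varepsilon\|\phi\|+\varepsilon^2),\tag{6}$$
$$|\hat\mu(\phi)-\mu(\phi)|\le C(\varepsilon\|\phi\|+\varepsilon^2).\tag{7}$$

*Proof.* Choose $\bar K(x,z)=C\rho^{-d}\mathbf 1\{|x-z|\le\rho\}$ with $\bar K\ge|K_\rho|$. Define $\bar Y$ from $\bar K$ as $Y$ is defined from $K_\rho$. By Lemma 2, the $P$-integral of $\bar K$ in either variable is at most $C$.

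*Step 1: the sample $S_2$.* Put $T\phi(z)=\int K_\rho(x,z)\phi(x)\,dP(x)$. Then $P(Y\phi)$ is the average of $T\phi$ over $S_2$. By Cauchy–Schwarz, $\|T\phi\|\le C\|\phi\|$.

The class $\{T\phi\}$ is small. Indeed it is bounded, and $\int|T\phi-T\phi'|\,dQ\le\int|\phi-\phi'|\,dQ'$, where $dQ'(x)=\big(\int\bar K(x,z)\,dQ(z)\big)dP(x)$ has mass at most $C$.

Lemma 2 gives $|P(T\phi)-P(f\phi)|\le C\rho^\beta\|\phi\|$. Since $\rho^\beta\le\varepsilon$, Lemma 8 yields
$$|P(Y\phi)-P(f\phi)|\le C(\varepsilon\|\phi\|+\varepsilon^2).\tag{8}$$
Applying Lemma 8 in the same way with $\bar K$ and $\phi^2$ gives
$$P(\bar Y\phi^2)\le C(\|\phi\|^2+H/n).\tag{9}$$

*Step 2: the largest degree.* A ball of radius $\rho$ containing a point $z\in S_2$ lies inside $B(z,2\rho)$. Given $z$, the number of other points of $S_2$ in this ball is binomial with mean at most $Cn\rho^d$. Chernoff's bound and a union bound over $z$ show that, with probability at least $1-n^{-2}$,
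$$\sup_M\bar Y\le\Lambda:=C\Big(1+\frac{\log n}{n\rho^d}\Big).$$
The choice of $\rho$ gives $\Lambda H/n\le C\varepsilon^2$. In particular $\sup_M|w|\le C\Lambda\le Cn$.

*Step 3: the sample $S_3$.* Condition on $S_2$. The class $\{Y\phi/\Lambda\}$ is small, and $\|Y\phi\|^2\le\Lambda P(\bar Y\phi^2)$. By Lemma 8 and (9),
$$|(P_n-P)(Y\phi)|\le C\sqrt{\Lambda H/n}\,\big(\|\phi\|+\sqrt{H/n}\big)+C\Lambda H/n.$$
Together with (8), this proves (6).

*Step 4: the sample $S_1$.* For fixed $x$, the variables $K_b(x,z)$ have magnitude and variance at most $Cb^{-d}$. Also $\log n/(nb^d)=b^{2\beta}$. Bernstein's inequality and Lemma 2 give $|\hat f(x)-f(x)|\le Cb^\beta$ with probability at least $1-n^{-4}$.

By Fubini's theorem and Markov's inequality, with probability at least $1-n^{-2}$ this fails only on a set of $P$-mass at most $n^{-2}$. On that event,
$$\|(\hat f-f)^2\|\le C(b^{2\beta}+1/n)\le C\varepsilon,\tag{10}$$
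because $b^2\le\rho$.

Now condition on $S_1$. By (2),
$$\hat\mu(\phi)-\mu(\phi)=(P_n-P)\frac{2\phi}{\hat f}-\Big(P_n\frac{Y\phi}{\hat f^2}-P\frac{f\phi}{\hat f^2}\Big)-P\frac{(f-\hat f)^2\phi}{f\hat f^2}.$$
Bound the first term by Lemma 8 and the second by (6) for the small class $\{\phi/\hat f^2\}$. Bound the third by Cauchy–Schwarz and (10). This proves (7). ∎

### C. Proof of Theorem 4

Put $\Delta_g=\sigma_g-\sigma_f$. On $m$ pairs, the functions $\Delta_g$ have at most $(2m+1)^V$ patterns, so they form a small class on $M\times M$.

The sections $\{\Delta_g(x',\cdot):g\in\mathcal G,\ x'\in M\}$ also form a small class. Indeed, $\mathcal G$ induces at most $(m^2+1)^V$ weak orders on $m$ points. The point $x'$ has at most $2m+1$ positions in each such order, and in the order of $f$.

Define
$$\phi_g(x)=\int\Delta_g(x',x)\,dP(x'),\qquad\psi_g(x')=\hat\mu\big(\Delta_g(x',\cdot)\big).$$
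With $P_n'$ the empirical measure of $S_4$,
$$\hat J(g)-\hat J(f)=\hat\mu(\phi_g)+(P_n'-P)\psi_g,\qquad\mu(\phi_g)=-2\mu(M)\,\mathrm{Reg}(g).$$

The class $\{\phi_g\}$ is small, since its $L^1(Q)$ distances are bounded by the $L^1(P\otimes Q)$ distances of the $\Delta_g$. As $|\phi_g|\le m_g$, inequality (7) gives
$$|\hat\mu(\phi_g)-\mu(\phi_g)|\le C(\varepsilon\|m_g\|+\varepsilon^2).$$

Applying (7) to the sections gives $|\psi_g(x')|\le Lm_g(x')+C\varepsilon$ for all $g$ and $x'$. Condition on $S_1,S_2,S_3$ in this event. The class $\{\psi_g\}$ is then bounded. Its $L^1(Q)$ distances are at most $Cn$ times the $L^1(Q\otimes P_n)$ distances of the $\Delta_g$, so it is small. Lemma 8 for $S_4$ gives
$$|(P_n'-P)\psi_g|\le C(\varepsilon\|m_g\|+\varepsilon^2).$$

Altogether, for all $g\in\mathcal G$,
$$\big|\hat J(g)-\hat J(f)+2\mu(M)\,\mathrm{Reg}(g)\big|\le C(\varepsilon\|m_g\|+\varepsilon^2).$$
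Since $\hat J(\hat g)\ge\hat J(g)$ and $\mu(M)\ge1/L$,
$$\mathrm{Reg}(\hat g)\le\mathrm{Reg}(g)+C\varepsilon\big(\|m_{\hat g}\|+\|m_g\|\big)+C\varepsilon^2.$$
The first claim follows from $m_g\le2$. Under (A2), insert $\|m_g\|\le C\sqrt{\mathrm{Reg}(g)}$ from Lemma 1, for both $g$ and $\hat g$. Completing the square gives the second claim. ∎

### D. Proof of Corollary 5

A nominal test point is exchangeable with the points of $S_5$. Its value of $\hat p$ is therefore uniform on $\{1/(n+1),\dots,1\}$, which gives the first claim.

Given $\hat g$, the integrated power is
$$1-E\,\hat p(X^*)=1-\frac{1+n(1-\mathrm{AUC}(\hat g))}{n+1}=\frac n{n+1}\mathrm{AUC}(\hat g).$$

Finally assume (A2), and condition on $\hat g$, a test point $x$ and its mark. Then $\hat p(x)$ has variance at most $1/n$, and its mean is within $m_{\hat g}(x)+1/n$ of $p(x)$. Lemma 1 and Theorem 4 give the last claim. ∎

### E. Proof of Theorem 6

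In $L^1(Q)$, the class $\mathcal G$ lies in a ball of radius $L$ in a space of dimension at most $V$. It is therefore small. The empirical squared loss of $g$ minus that of $f$ equals
$$P_n(g^2-f^2)-2P_n\big(Y(g-f)\big).$$
By Lemma 8 and (6), this differs from $\|g-f\|^2$ by at most $C(\varepsilon\|g-f\|+\varepsilon^2)$, uniformly over $\mathcal G$. Comparing $\tilde g$ with any $g\in\mathcal G$ and completing the square gives the claim. ∎

### F. Proof of Theorem 7

We treat both parts together, with $\lambda=0$ for (a) and $\lambda=1$ for (b). Each of the two terms of $r$ is bounded separately, and we use the class belonging to the larger one. Both bounds are on Bayes risks, so we may assume that $\hat g$ is not randomized.

*Step 1: the manifolds.* Write ambient points as $(y,z)\in\mathbb R^{d+1}\times\mathbb R^2$, with any further coordinates zero. On the unit sphere $S^d$ take the patch
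$$y=\big(u,\sqrt{1-|u|^2}\big),\qquad u\in\Omega=\big[0,1/(2\sqrt d)\big]^d.$$
Let $q=\lfloor V^{1/d}\rfloor$. Divide $\Omega$ into $B=q^d\asymp V$ equal cubes, called *blocks*. Divide each block into $m^d$ equal cubes, called *cells*, where $m\ge2$. Let $s$ be the side of a cell, and $u_j$ the lower corner of cell $j$.

Fix a smooth $\tau:\mathbb R^d\to[0,\pi/2]$, compactly supported in $(0,1)^d$ and equal to $\pi/2$ on $[1/4,3/4]^d$. Define
$$\varphi=(\sin^2\tau,\ \sin\tau\cos\tau),\qquad\text{so that}\qquad e_1\cdot\varphi=|\varphi|^2.\tag{11}$$
The central cube of side $s/2$ in a cell is its *plateau*.

Let $0<A\le c_0s^\beta$, with $c_0$ a small constant. For matrices $R_j\in O(2)$, put
$$z_R(y)=s^{k-\beta}A\,R_j\,\varphi\big((u-u_j)/s\big)\quad\text{on cell }j,$$
and $z_R=0$ outside the patch. Let $M_R=\{(y,z_R(y)):y\in S^d\}$. Since the $R_j$ are orthogonal, the volume element of $M_R$, as a function of $y$, does not depend on $R$.

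*Step 2: the densities.* For $\theta\in\{\pm1\}^B$, let $\theta(y)$ be the sign of the block containing $y$. Outside the patch, use the sign of the first block. Write $\theta_j$ for the sign on cell $j$, and set
$$F_\theta(y,z)=(2+\lambda y_1)\big(1+\theta(y)\zeta\big),\qquad\zeta=s^{\beta-k}z_1.$$
The class $\mathcal G_\lambda=\{F_\theta\}$ has $2^B$ members, so its dimension is at most $V$. For $\beta\ge2$ and $V=1$ it is, up to a constant factor, the class named in the theorem.

Give $M_R$ the density $f=F_\theta/Z(\theta,R)$, where the normalizer satisfies $Z\asymp1$. The map $y\mapsto(y,z_R(y))$ has bounded $C^k$ norm and does not decrease distances. On $M_R$ we have $|\zeta|\le A$, and $F_\theta$ has bounded $C^\beta$ norm as a function of $y$, because $\zeta$ vanishes near cell boundaries. The inverse function theorem now gives (A1) with a constant $L_0(d,\beta)$.

For $\lambda=1$, (A2) holds as well. Outside the patch, $f$ is proportional to $2+y_1$, and $y_1$ has a bounded density on $S^d$ because $d\ge2$. Inside, $|\partial\zeta/\partial u_1|\le CA/s\le Cc_0$. Hence the derivative of $F_\theta$ along $M_R$ with respect to $u_1$ is at least $1/4$ for small $c_0$.

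Put $t_j=(R_j)_{11}$, so that $\zeta=At_j$ on the plateau of cell $j$. For points $x,x'$ on the plateaus of cells $j,j'$,
$$F_\theta(x)-F_\theta(x')=A(2+\lambda u_1)(\theta_jt_j-\theta_{j'}t_{j'})+\lambda(u_1-u_1')(1+A\theta_{j'}t_{j'}).$$
Suppose that
$$\lambda|u_1-u_1'|\le A/8\qquad\text{and}\qquad|\theta_jt_j-\theta_{j'}t_{j'}|\ge1/2.\tag{12}$$
Let $\theta^*$ be obtained from $\theta$ by flipping the one or two blocks that contain $x$ and $x'$. Then (12) also holds for $\theta^*$. The functions $F_\theta$ and $F_{\theta^*}$ order $x,x'$ oppositely, each with a gap of at least $A/2$. Writing
$$\mathcal L_\theta=|F_\theta(x)-F_\theta(x')|\,|\sigma_{\hat g}-\sigma_{F_\theta}|(x',x),$$
we conclude that, whatever $\hat g$ is,
$$\mathcal L_\theta+\mathcal L_{\theta^*}\ge A.\tag{13}$$

*Step 3: a prior for the second term of $r$.* Choose $m$ so that $s\asymp(V/n^2)^{1/(2\beta+d)}$. This is possible because $q\le n^{1/(2\beta+d)}\le(n^2/V)^{1/(2\beta+d)}$. Take $A=c_0s^\beta$.

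Append two independent nominal test points $x,x'$ to the sample, giving $N=n+2$ points. By (1), it suffices to bound $E\,\mathcal L_\theta$ from below.

Draw $\theta$ uniformly. Given $\theta$, draw $R$ with density proportional to
$$Z(\theta,R)^N\prod_j(1-\theta_jAt_j)$$
with respect to the product of Haar measures on $O(2)$. The factor $Z^N$ cancels the normalizers of the $N$ observations. Let $\mathbf y$ denote the collection of their $y$-coordinates. Given $\theta$, the joint density of $(R,\mathbf y)$ is proportional to $\prod_jW_j^{\theta_j}(R_j)$, with respect to a measure that does not involve $\theta$ and under which the $R_j$ are Haar and independent of $\mathbf y$. Here
$$W_j^\pm(R_j)=(1\mp At_j)\prod_{i\in\text{cell }j}\big(1\pm A(R_j\varphi_i)_1\big),$$
and $\varphi_i$ is the value of the rescaled bump at the $i$th point.

We have $W_j^-(R_j)=W_j^+(-R_j)$, so the two functions have the same Haar integral. Hence $\mathbf y$ is independent of $\theta$. Given $(\theta,\mathbf y)$, the $R_j$ are independent, with densities proportional to $W_j^{\theta_j}$.

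*Step 4: a point alone in its cell carries no information.* Let $R_j$ be Haar distributed and let $\varphi\ne0$ satisfy (11). Let $\Gamma$ be the reflection of $\mathbb R^2$ that fixes $\varphi$. Then $R_j\Gamma$ has the law of $R_j$, and $R_j\Gamma\varphi=R_j\varphi$. By (11), $(e_1+\Gamma e_1)/2=\varphi$. Therefore
$$E[R_je_1\mid R_j\varphi]=R_j\varphi,$$
and this also holds when $\varphi=0$. In particular $E[At_j\mid R_j\varphi]=\zeta$.

Let $N_j$ be the number of points in cell $j$. If $N_j=1$, the density of the observed $z$, relative to its law under Haar measure, is proportional to $(1\mp\zeta)(1\pm\zeta)=1-\zeta^2$. It is the same for both signs.

In general $|\log W_j^\pm|\le2A(N_j+1)$. By Hoeffding's lemma, two laws whose log-ratio is bounded by $a$ have Kullback–Leibler divergence at most $a^2/2$. Together with data processing and the case $N_j\le1$, this shows the following. Given $\mathbf y$, the divergence between the two laws of the observations in cell $j$ is at most
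$$CA^2N_j(N_j-1).\tag{14}$$

*Step 5: the second term of $r$.* Let $\Sigma$ be the sum of $N_j(N_j-1)$ over all cells in the blocks that contain $x$ or $x'$. Let $\mathcal E$ be the event, determined by $\mathbf y$, that

- $x$ and $x'$ lie on the plateaus of different cells;
- $\lambda|u_1-u_1'|\le A/8$;
- $\Sigma\le C_1(1+n^2s^d/B)$.

Given $(\theta,R)$, the points are independent, with $u$-density between $c$ and $C$ on $\Omega$. Since $d\ge2$, $m\ge2$ and $A\le s$, the first two conditions have probability at least $cA^\lambda$.

Given also the test points, the contribution $\Sigma_0$ of the training points alone has mean at most $Cn^2s^d/B$. Moreover $\Sigma\le3\Sigma_0+4$ when the test points occupy different cells. For large $C_1$, Markov's inequality therefore gives $\Pr(\mathcal E)\ge cA^\lambda$.

Fix $\mathbf y\in\mathcal E$. By the choice of $s$ and $A$, we have $A^2\Sigma\le Cc_0^2$. By (14) and Pinsker's inequality, the conditional laws of all $N$ observations under $\theta$ and $\theta^*$ are within $Cc_0$ in total variation.

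For the two test cells, $A(N_j+1)\le A(2+\sqrt\Sigma)\le C$. Their matrices thus have conditional densities bounded below. So the second condition of (12) has conditional probability at least some $c_1>0$ that does not depend on $c_0$. It is an event in the observations, and it is the same event for $\theta$ and $\theta^*$.

By (13), the conditional expected losses under $\theta$ and $\theta^*$ sum to at least $A(c_1-Cc_0)$. This is at least $c_1A/2$ for small $c_0$. Given $\mathbf y$, the vector $\theta$ is uniform, and $\theta\mapsto\theta^*$ is an involution. Averaging gives
$$E\,\mathrm{Reg}(\hat g)\ge cA^{1+\lambda}\asymp(V/n^2)^{(1+\lambda)\beta/(2\beta+d)}.$$

*Step 6: the first term of $r$.* Now take $m=2$ and $A=c_2\sqrt{V/n}$. Since $V\le n^{d/(2\beta+d)}$, we have $A\le c_0s^\beta$ for small $c_2$. Fix $R_j=\pm I$ according to the parity of the second index of cell $j$. The manifold is now fixed and may be known. Draw $\theta$ uniformly.

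Within each block, and for each value of the first index, $t_j$ takes both signs equally often. Hence, for every $\theta$, the pairs of plateau points satisfying (12) have $\mu\otimes\mu$ measure at least $cA^\lambda$.

Fix such a pair. The densities under $\theta$ and $\theta^*$ have ratio $1+O(A)$ on a set of mass $O(1/B)$, and ratio $1+O(A/B)$ elsewhere. The divergence between the two sample laws is thus at most $CnA^2/B\le Cc_2^2$. For small $c_2$, their total variation distance is at most $1/2$, and (13) shows that the two expected losses sum to at least $A/2$.

Averaging over $\theta$ and integrating over pairs in (1) gives
$$E\,\mathrm{Reg}(\hat g)\ge cA^{1+\lambda}\asymp(V/n)^{(1+\lambda)/2}.$$
Together with Step 5, this proves the theorem. ∎
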